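# On Converse Theorems for Conjunctive IQCs: The SRG Multipliers Have Only Two Types of Exact Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an uncertainty satisfies several incremental integral quadratic constraints (IQCs), robust stability is usually tested with a nonnegative combination of the multipliers. We determine when this test is also necessary. We consider linear spaces of bounded multipliers, continuous at positive frequencies, that contain the multipliers of the scaled relative graph (SRG). Such a space is called *exact* if the test is necessary for uniform robust stability for each of its finite families that satisfies standard sign and strict feasibility conditions. We prove that there are precisely three types of exact space: the SRG space itself, a four-dimensional space of Davis–Wielandt type, and a five-dimensional space built from two quaternion units. For rational multipliers and an odd number of channels, only the SRG space remains. For linear time-invariant uncertainty, frequency-dependent weights and at least three channels, a space is exact if and only if it consists of frequency-wise SRG multipliers. We also prove a realizability conjecture of van den Eijnden, Chen and Khong for all connected symmetric regions with $C^2$ boundary.

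## I. Introduction

A main attraction of integral quadratic constraints (IQCs) [2] is that they can be combined. If an uncertainty satisfies the constraints with multipliers $M_1,\dots,M_l$, one searches for weights $\mu_k\ge0$ such that the plant satisfies the constraint complementary to $\sum\mu_kM_k$. Success proves robust stability. A converse theorem asserts that failure of the search disproves it.

For one constraint, converse theorems are well developed [5], [6]; see also [7]. For several constraints, the lossless S-procedure [8] turns a failed search into a pair of signals that nearly satisfies all of them. The difficulty is to extend this pair to a causal *system* that satisfies all constraints on all of its increments. This is possible for block-diagonal gain bounds [8], [9].

Van den Eijnden, Chen and Khong [1] isolated this difficulty. They call a class defined by simultaneous incremental IQCs *conjunctive*. For multipliers $\Pi\otimes I$, they relate such classes to the scaled relative graph (SRG) [3], [4]. Their conjunctive converse theorem is conditional on a realizability hypothesis, which they conjecture for smooth regions, and they leave the general conjunctive case open. In the closest other work, Zhang, Zhao, Braun and Chen [10] prove that separation from a symmetric SRG region is necessary at the level of matrices. They show that this can fail without symmetry, and give sufficient conditions for systems. Yang, Chen and Qiu [11] solve special cases of a related interpolation problem.

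In this paper, we prove conjunctive converse theorems for the SRG multipliers and determine how far they extend. All results concern linear spaces of multipliers that contain the SRG multipliers, and families that satisfy the sign and feasibility conditions of Definition 1.

1. For nonlinear uncertainty, the converse holds throughout a space if and only if that space arises from the SRG multipliers by adjoining at most two anticommuting complex structures (Theorem 1.A). The Hilbert transform is one complex structure, and it gives the Davis–Wielandt shell [12], [13]. In these spaces the converse also covers nonlinear time-invariant plants that are asymptotically additive (Theorem 2.A).
2. For linear time-invariant (LTI) uncertainty with at least three channels, the frequency-wise converse holds only for the frequency-wise SRG multipliers (Theorem 1.B). In particular, it fails for the Davis–Wielandt multipliers.
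3. The realizability hypothesis of [1, Theorem 9] always holds, and the conjecture of [1] is true for connected symmetric regions with $C^2$ boundary (Theorem 3).

Thus the SRG is characterized within IQC theory by the absence of conservatism. For example, with a single channel, adjoining any nonconstant rational multiplier destroys the converse, already for two constraints.

Our destabilizing systems use widely spaced pulses, as in [8], [9]. The obstructions rest on the fact that two quadratic bounds on an operator can imply a third that is not a combination of them. This is familiar from interpolation of Hilbert spaces [15]. The last obstruction is a product of four generators. Such products play a similar role for Jordan algebras [16] and for exact relations in composites [17].

Section II contains preliminaries, and Section III introduces the classes and the tests. The classification is stated and proved in Section IV. Section V treats realizability, and Section VI concludes.

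## II. Notation and Preliminaries

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for signal and operator norms, and $o(1)$ for a term whose norm tends to zero. The stable proper real-rational transfer matrices are denoted by $\mathcal{RH}_\infty$. Arbitrary complex values at finitely many points $j\omega_i$, $\omega_i>0$, can be interpolated in $\mathcal{RH}_\infty$, using real polynomials in $1/(s+1)$.

### A. Signals and Symbols

Let $\mathcal L_2$ be the space of square-integrable functions $[0,\infty)\to\mathbb R^n$, viewed as a subspace of $\mathcal L_2(\mathbb R)$. The right shift $S_T$ tends weakly to zero as $T\to\infty$.

A *symbol* is a bounded continuous matrix function $Y$ on $(0,\infty)$. We put $Y(-\omega)=\overline{Y(\omega)}$ and let $Y$ act on real signals on $\mathbb R$ by multiplication of Fourier transforms. A *multiplier* is a Hermitian $2n\times2n$ symbol $M$, with $n\times n$ blocks $M_{ik}$. Its quadratic form is
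$$\sigma_M(z):=\langle z,Mz\rangle=\frac1\pi\int_0^\infty \hat z(j\omega)^*M(\omega)\hat z(j\omega)\,d\omega .$$

### B. Systems and Feedback

Let $\mathcal B_\Delta$ be the set of causal maps $H:\mathcal L_2\to\mathcal L_2$ with $H(0)=0$ and finite Lipschitz constant $\|H\|_\Delta$. For a plant $G\in\mathcal B_\Delta$ and an uncertainty $H\in\mathcal B_\Delta$, the loop $[G,H]$ is
$$e=w-H(v),\qquad v=G(e).$$
It is *stable* if $I+HG$ has an inverse in $\mathcal B_\Delta$. This combines well-posedness and incremental boundedness. The plant is *uniformly robustly stable* against a class $\mathcal H$ if all loops with $H\in\mathcal H$ are stable and $\sup_H\|(I+HG)^{-1}\|_\Delta<\infty$.

An *increment* of $H$ is a pair $(v_1-v_2,\,Hv_1-Hv_2)$. An *inverse increment* of $G$ is a pair $(Ge_1-Ge_2,\,e_2-e_1)$. If $z$ is an inverse increment and $w_i=(I+HG)e_i$, then $z+(0,w_1-w_2)$ is an increment of $H$.

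A time-invariant plant is *asymptotically additive* if
$$\lim_{T\to\infty}\|G(e+S_Te')-G(e)-S_TG(e')\|=0\quad\text{for all }e,e'\in\mathcal L_2.\tag{1}$$
Stable LTI systems and static Lipschitz nonlinearities satisfy (1). The property is preserved by sums, cascades and stable feedback.

We use the homotopy theorem of [18] in the following form.

**Lemma 1.** *Let $\mathcal H\subseteq\mathcal B_\Delta$ be closed under multiplication by $\tau\in[0,1]$. Suppose that, for some $\gamma$,*
$$\|e_1-e_2\|\le\gamma\|(I+HG)e_1-(I+HG)e_2\|$$
*for all $H\in\mathcal H$ and $e_1,e_2\in\mathcal L_2$. Then $G$ is uniformly robustly stable against $\mathcal H$.*

*Proof.* Suppose that $F=(I+\tau HG)^{-1}\in\mathcal B_\Delta$, and let $|\tau'-\tau|\,\gamma\|HG\|_\Delta<1$. The iteration $e\mapsto F(w-(\tau'-\tau)HGe)$ is a contraction with causal iterates, and it inverts $I+\tau'HG$. Finitely many such steps lead from $\tau=0$ to $\tau=1$. ∎

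### C. Peak Functions

Let $\ell_k(\lambda)=\sum_{m=1}^k\lambda^m/m$, and put
$$a_k(\lambda)=\frac{\ell_k(\lambda)}{\ell_k(1)},\qquad b_k(\lambda)=\frac{\ell_k(\lambda)-\ell_k(-\lambda)}{\ell_k(1)-\ell_k(-1)}.\tag{2}$$
Both polynomials vanish at $0$, equal $1$ at $1$, and have modulus at most $1$ on the closed unit disk. The partial sums of $\sum\sin(m\theta)/m$ are uniformly bounded, while the denominators in (2) diverge. Hence $\operatorname{Im}a_k$ and $\operatorname{Im}b_k$ tend to zero uniformly on the disk. Summation by parts also gives $|\ell_k(\lambda)|\le2/|1-\lambda|$ there.

**Lemma 2.**

*a) Let $\omega_1,\dots,\omega_r>0$ be distinct. There are scalar $f_k\in\mathcal{RH}_\infty$ and functions $t_k:(0,\infty)\to[0,1]$ such that $f_k(j\omega_i)=1$ and $\sup_\omega|f_k(j\omega)-t_k(\omega)|\to0$. Moreover, $t_k\to0$ uniformly outside every neighbourhood of $\{\omega_1,\dots,\omega_r\}$.*

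*b) For every $\eta>0$ there are $N$, a strictly lower triangular $P\in\mathbb R^{N\times N}$, and a symmetric $P_0$ with $0\preceq P_0\preceq I$, such that $\|P-P_0\|\le\eta$ and $|P\mathbf 1-\mathbf 1|\le\eta\sqrt N$. Here $\mathbf 1$ is the vector of ones.*

*Proof.* a) The function $Z(s)=\sum_i s/(s^2+\omega_i^2)$ is positive real. Thus $\lambda=Z/(1+Z)$ lies in $\mathcal{RH}_\infty$, with $|\lambda(j\omega)|\le1$ and $\lambda(j\omega_i)=1$. Also, $|1-\lambda(j\omega)|$ is bounded below away from the points $\pm\omega_i$. Take $f_k=a_k(\lambda)^2$ and $t_k=(\operatorname{Re}a_k(\lambda(j\omega)))^2$.

b) Let $A$ be the $N\times N$ lower triangular Toeplitz matrix with symbol $a_k$. Then $\|A\|\le1$ and $\|A-A^\top\|\le2\sup|\operatorname{Im}a_k|$. Take $P=A^2$ and $P_0=A^\top A$. The row sums of $P$ lie in $[0,1]$, and all but the first $2k$ equal $1$. Choose $k$ large and then $N$ large. ∎

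## III. Conjunctive IQCs and SRGs

### A. Conjunctive Classes and Stability Tests

For a finite family $\mathbf M$ of multipliers, define
$$\mathcal H(\mathbf M):=\{H\in\mathcal B_\Delta\mid\sigma_M(z)\ge0\text{ for all }M\in\mathbf M\text{ and all increments }z\text{ of }H\}.$$
Put $\mathcal H_{\rm LTI}(\mathbf M):=\mathcal H(\mathbf M)\cap\mathcal{RH}_\infty$. For $H\in\mathcal{RH}_\infty$, the constraints are equivalent to the corresponding matrix inequalities at every $\omega>0$.

**Definition 1.** A finite family $\mathbf M$ is *admissible* if there are $\delta>0$ and $c\in\mathbb R$ such that, at all frequencies:

1. $M_{11}\succeq0$ and $M_{22}\preceq0$ for all $M\in\mathbf M$;
2. $M_{22}\preceq-\delta I$ for one fixed $M\in\mathbf M$;
3. $\begin{bmatrix}I\\ cI\end{bmatrix}^*M\begin{bmatrix}I\\ cI\end{bmatrix}\succeq\delta I$ for all $M\in\mathbf M$.

A multiplier is *strict* if $M_{11}\succeq\delta I$ and $M_{22}\preceq-\delta I$ at all frequencies, for some $\delta>0$.

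By item 1, $\sigma_M(v,h)$ is concave in $h$, and the class is closed under multiplication by $\tau\in[0,1]$. Item 2 bounds the gains in the class. Item 3 says that some constant gain satisfies all constraints strictly. Families of strict multipliers are admissible. So are the finite families of disks containing the origin that are used in [1, Section V], unless their intersection is $\{0\}$.

We study two tests. The first is that of [1, Theorem 2.B].

**(C)** There are $\mu_M\ge0$ and $\epsilon>0$ such that $\sum_M\mu_M\sigma_M(z)\le-\epsilon\|z\|^2$ for all inverse increments $z$ of $G$.

**(C$_\omega$)** The plant $G$ lies in $\mathcal{RH}_\infty$, and there is $\epsilon>0$ such that, for each $\omega>0$, some weights $\mu_M(\omega)\ge0$ with sum one satisfy
$$\begin{bmatrix}-G(j\omega)\\ I\end{bmatrix}^*\Big(\sum_M\mu_M(\omega)M(\omega)\Big)\begin{bmatrix}-G(j\omega)\\ I\end{bmatrix}\preceq-\epsilon I .$$

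Their sufficiency is standard.

**Lemma 3.** *Let $\mathbf M$ be admissible. Then (C) implies uniform robust stability against $\mathcal H(\mathbf M)$, and (C$_\omega$) implies it against $\mathcal H_{\rm LTI}(\mathbf M)$.*

*Proof.* Evaluate the combined form at the increment $z+(0,w)$ of $H$. This gives
$$0\le-\epsilon\|z\|^2+\kappa(2\|z\|\|w\|+\|w\|^2),$$
with $\kappa$ independent of $H$. Now apply Lemma 1. For (C$_\omega$), use the same estimate at each frequency. ∎

The test (C) can be conservative by an arbitrarily large factor.

**Example 1.** Let $n=2$, and impose on increments $(v,h)$ the constraints
$$\|h\|^2\le\|v^{(1)}\|^2+\rho^2\|v^{(2)}\|^2,\qquad\|h\|^2\le\rho^2\|v^{(1)}\|^2+\|v^{(2)}\|^2 .$$
Changing one input channel at a time gives $\|h\|\le\|v^{(1)}\|+\|v^{(2)}\|\le\sqrt2\|v\|$. Hence the plant
$$G(s)=\frac{\gamma}{2(s+1)}\begin{bmatrix}1&1\\1&1\end{bmatrix}$$
is uniformly robustly stable whenever $\gamma^2<1/2$. However, low-frequency inputs along $(1,1)$ show that (C) requires $\gamma^2<2/(1+\rho^2)$.

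### B. The SRG and Its Extensions

The *SRG point* of a pair $(v,h)$, $v\ne0$, is the number $\zeta$ with
$$\operatorname{Re}\zeta=\frac{\operatorname{Re}\langle v,h\rangle}{\|v\|^2},\qquad|\zeta|=\frac{\|h\|}{\|v\|},\qquad\operatorname{Im}\zeta\ge0 .$$
The SRG of a system or matrix consists of the SRG points of its increments and their conjugates. The associated multipliers [1, Lemma 1] form the space
$$\mathcal V_0:=\{\Pi\otimes I\mid\Pi=\Pi^\top\in\mathbb R^{2\times2}\}.$$
It is spanned by the identity and
$$J:=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad X_0:=\begin{bmatrix}0&I\\I&0\end{bmatrix}.$$

We call $n\times n$ symbols $E_1,\dots,E_d$ *anticommuting complex structures* if
$$E_i^*=-E_i,\qquad E_i^2=-I,\qquad E_iE_l=-E_lE_i\quad(i\ne l).$$
Put $E_0=I$, and define
$$X_i:=\begin{bmatrix}0&E_i\\E_i^*&0\end{bmatrix},\qquad\mathcal V(E_1,\dots,E_d):=\mathcal V_0+\operatorname{span}_{\mathbb R}\{X_1,\dots,X_d\}.$$
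For $M$ in this space, $\sigma_M(v,h)/\|v\|^2$ is an affine function of the *coordinates*
$$x_i=\frac{\langle v,E_ih\rangle}{\|v\|^2}\quad(0\le i\le d),\qquad\nu=\frac{\|h\|^2}{\|v\|^2}.\tag{3}$$

For $d=0$ these are $(\operatorname{Re}\zeta,|\zeta|^2)$. For $d=1$ and $E_1(\omega)=jI$, which is the Hilbert transform up to sign, they are the coordinates of the Davis–Wielandt shell. This space contains the phase constraints of [14]. An example with $d=2$ is given by left multiplication with two quaternion units on $\mathbb R^4$.

The symbols $\Gamma_i:=JX_i$ will be used in both halves of the proof. They satisfy
$$\Gamma_0=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\quad\Gamma_i=\begin{bmatrix}0&E_i\\E_i&0\end{bmatrix}\ (i\ge1),\quad\Gamma_i^2=-I,\quad\Gamma_i\Gamma_l=-\Gamma_l\Gamma_i\ (i\ne l).\tag{4}$$

## IV. Exact Multiplier Spaces

**Question.** *Which multipliers can be adjoined to $\mathcal V_0$ without making the conjunctive tests conservative?*

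**Definition 2.** A real linear space $\mathcal V$ of multipliers is *exact* if, for every admissible $\mathbf M\subset\mathcal V$ and every $G\in\mathcal{RH}_\infty$, uniform robust stability against $\mathcal H(\mathbf M)$ implies (C). It is *LTI-exact* if the same holds with $\mathcal H_{\rm LTI}(\mathbf M)$ and (C$_\omega$).

**Theorem 1.A.** *A space $\mathcal V\supseteq\mathcal V_0$ is exact if and only if $\mathcal V=\mathcal V(E_1,\dots,E_d)$ for anticommuting complex structures with $d\in\{0,1,2\}$.*

**Theorem 1.B.** *Let $n\ge3$. A space $\mathcal V\supseteq\mathcal V_0$ is LTI-exact if and only if each of its elements has the form $\Pi(\omega)\otimes I$ with $\Pi(\omega)$ real symmetric.*

### A. Converse Theorems

We first extend one input–output pair to a linear map, disregarding causality. Part b) is the matrix-level fact underlying [10, Theorem 1].

**Lemma 4.**

*a) Let $d\le2$, and let $v,h\in\mathcal L_2(\mathbb R)$ with $v\ne0$. There are a finite-dimensional subspace $W\ni v$, invariant under all $E_i$, and a linear map $A:W\to W$ with $Av=h$, such that every pair $(a,Aa)$, $a\neq0$, has the same coordinates (3) as $(v,h)$.*

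*b) Let $v,h\in\mathbb C^n$, $v\ne0$, have SRG point $\zeta$. There are complementary orthogonal projections $P_1,P_2$ such that $A=\zeta P_1+\bar\zeta P_2$ satisfies $Av=h$.*

*Proof.* a) For each $a$, the vectors $E_0^*a,\dots,E_d^*a$ are orthogonal and have norm $\|a\|$. Put $A_0=\sum_ix_iE_i^*$. Then $r=h-A_0v$ is orthogonal to every $E_i^*v$. If $r=0$, take $A=A_0$ on the invariant subspace generated by $v$.

Otherwise, put $t=\|r\|/\|v\|$ and $z=(v,r/t)$. For the form $[\xi,\xi']=\langle J\xi,\xi'\rangle$ we have
$$[z,z]=0,\qquad[z,\Gamma_iz]=0\quad(0\le i\le d).$$
Each $\Gamma_i$ is symmetric for this form. By (4), a product of two or three distinct $\Gamma_i$ is therefore skew.

There are at most three generators. Hence $[z,\Gamma z]=0$ for every $\Gamma$ in the algebra $\mathcal A$ that they generate. Since $\mathcal A$ is closed under adjoints for the form, the form vanishes on $\mathcal Az$.

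Thus $\mathcal Az$ is the graph of a linear isometry $U$ on a finite-dimensional space $W$, and $Uv=r/t$. Invariance under $\Gamma_0$ gives $UW\subseteq W$. Invariance under $\Gamma_0\Gamma_i=\operatorname{diag}(E_i,-E_i)$, $i\ge1$, gives $E_iW\subseteq W$. Finally, $[\xi,\Gamma_i\xi]=0$ on $\mathcal Az$ gives $\langle a,E_iUa\rangle=0$ on $W$ for $0\le i\le d$. The map $A=A_0+tU$ has the required properties.

b) Write $\zeta=x+jy$. If $y=0$, then $h=xv$ and any projections will do. Otherwise, $v'=(h-xv)/(jy)$ satisfies $|v'|=|v|$ and $v^*v'\in\mathbb R$. So $Uv=v'$, where $U$ is a Householder reflection or the identity. Take $P_{1,2}=(I\pm U)/2$. ∎

**Theorem 2.A.** *Let $d\le2$ and let $\mathbf M\subset\mathcal V(E_1,\dots,E_d)$ be admissible. Let $G\in\mathcal B_\Delta$ be time-invariant and asymptotically additive. The following are equivalent:*

1. *(C) holds;*
2. *$G$ is uniformly robustly stable against $\mathcal H(\mathbf M)$;*
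3. *$[G,H]$ is stable for every linear $H\in\mathcal H(\mathbf M)$.*

*Proof.* By Lemma 3, it suffices to assume that (C) fails and to construct a destabilizing linear $H$.

*Step 1: A nearly feasible increment.* We follow the argument of [8]. Let $z_1,\dots,z_N$ be inverse increments. Choose $T_1,T_2,\dots$ successively large; we call such times *widely spaced*. By (1), $\sum_iS_{T_i}z_i$ is arbitrarily close to an inverse increment. The cross terms in its quadratic forms are arbitrarily small.

Let $\mathcal C$ be the closure of the set of vectors $(\sigma_M(z)/\|z\|^2)_{M\in\mathbf M}$, where $z\neq0$ is an inverse increment. Taking $m$ copies of $z$ and $m'$ copies of $z'$ gives convex combinations with weights in the ratio $m\|z\|^2:m'\|z'\|^2$. So $\mathcal C$ is convex and compact. If it missed the nonnegative orthant, strict separation would give (C).

Hence there are inverse increments $z=(v,h)\ne0$ with $\sigma_M(z)\ge-o(1)\|z\|^2$ for all $M$. By item 2 of Definition 1, $\|h\|/\|v\|$ stays bounded along them. Thus, for every $\epsilon>0$, some inverse increment satisfies
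$$v\ne0,\qquad\sigma_M(v,h)\ge-\epsilon\|v\|^2\quad\text{for all }M\in\mathbf M.\tag{5}$$

*Step 2: Feasible operators.* We seek $H=cI+K$ with $K$ linear. We have $\sigma_M(a,ca+Ka)=\langle a,D_M(K)a\rangle$, where
$$D_M(K)=\alpha_MI+C_MK+K^*C_M^*-\beta_MK^*K .$$
Here $\alpha_M\ge\delta$, $\beta_M\ge0$ and $C_M\in\operatorname{span}\{E_0,\dots,E_d\}$. Call $K$ *feasible* if every $D_M(K)$ is uniformly positive. The feasible operators form a bounded set that is open in norm.

We claim that, for every $\eta>0$, there are a feasible causal $K$ of finite rank and an inverse increment $(v',h')\ne0$ such that
$$\|cv'+Kv'-h'\|\le\eta\|h'\|.\tag{6}$$
Moreover, $K$ reads its input and writes its output only on a bounded subinterval of $[0,\infty)$.

*Step 3: Proof of the claim.* Fix $\theta\in(0,1)$, and choose $(v,h)$ as in (5) with $\epsilon=(1-\theta)\delta/2$. Take $W$ and $A$ from Lemma 4a), and put $B=A-cI$. Then $D_M(B)\succeq-\epsilon I$ on $W$. By concavity,
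$$D_M(tB)\succeq\epsilon I\qquad(0\le t\le\theta).$$

Take $P,P_0$ from Lemma 2b) with tolerance $\eta'$, and let $E_i$ act on $\mathbb R^N\otimes W$ as $I\otimes E_i$. Diagonalizing $P_0$ gives $D_M(\theta P_0\otimes B)\succeq\epsilon I$. Hence $\tilde K=\theta P\otimes B$ satisfies $D_M(\tilde K)\succeq\epsilon I/2$ if $\eta'$ is small. Also,
$$\|\tilde K(\mathbf 1\otimes v)-\mathbf 1\otimes(h-cv)\|\le(1-\theta+\eta')\sqrt N\,(1+|c|\|G\|_\Delta)\|h\|.\tag{7}$$

Define $\iota:\mathbb R^N\otimes W\to\mathcal L_2(\mathbb R)$ by $\iota(a_1,\dots,a_N)=\sum_iS_{T_i}a_i$. This map intertwines the $E_i$, and $\iota^*\iota\to I$ as the gaps between the $T_i$ grow. So $\iota_0=\iota(\iota^*\iota)^{-1/2}$ is an isometry that intertwines the $E_i$, and
$$D_M(\iota_0\tilde K\iota_0^*)=\iota_0D_M(\tilde K)\iota_0^*+\alpha_M(I-\iota_0\iota_0^*)\succeq\epsilon I/2 .$$

Define $\iota_\tau$ like $\iota$, but with each $a_i$ truncated to $[-\tau,\tau]$. Choose $\tau$ large. Then choose widely spaced times with $T_1>\tau$ and gaps exceeding $2\tau$. The operator $K=\iota_\tau\tilde K\iota_\tau^*$ is arbitrarily close to $\iota_0\tilde K\iota_0^*$, so it is feasible. Since $P$ is strictly lower triangular, the output on each window $[T_i-\tau,T_i+\tau]$ depends only on earlier windows. Thus $K$ is causal.

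By (1), some inverse increment $(v',h')$ is arbitrarily close to $(\iota(\mathbf 1\otimes v),\iota(\mathbf 1\otimes h))$. Now (7) gives (6) when $1-\theta$ and $\eta'$ are small.

*Step 4: A single destabilizing system.* Let $K$ and $K'$ be feasible and of finite rank, and put $K'_T=S_TK'S_{-T}$. We show that $K+K'_T$ is feasible for large $T$.

Write $D_M(K)=\alpha_MI+F$ and $D_M(K')=\alpha_MI+F'$, where $F,F'$ have finite rank. Then
$$D_M(K+K'_T)=\alpha_MI+F+S_TF'S_{-T}+o(1).$$
Let $R$ and $R_T$ be the orthogonal projections onto the ranges of $F$ and $S_TF'S_{-T}$. For some $\kappa\in(0,\alpha_M)$, the sum of these two operators is at least $-\kappa(R+R_T)$. Since $\|R+R_T\|\le1+\|RR_T\|\to1$, feasibility follows.

Take $K_m$ and $(v_m,h_m)$ from the claim with $\eta=1/m$. Translate them successively so far to the right that:

- their intervals are disjoint;
- all partial sums of $\sum_mK_m$ are feasible;
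- $\|K_lv_m\|\le2^{-l-m}\|h_m\|$ for $l\ne m$.

The sum converges strongly, so $H=cI+\sum_mK_m$ is a linear member of $\mathcal H(\mathbf M)$. It satisfies
$$\|Hv_m-h_m\|\le(1/m+2^{-m})\|h_m\|.$$
Here $Hv_m-h_m$ is the increment of $(I+HG)e$ caused by the increment $-h_m$ of $e$. Hence $I+HG$ has no Lipschitz inverse. ∎

**Remark 1.** By Step 1, (C) holds exactly when the closure of the set of coordinates (3) of the inverse increments misses the region cut out by $\mathbf M$. For $d=0$ this is SRG separation. Thus, for admissible families, the equivalence in [1, Theorem 5.B] extends from LTI plants to time-invariant plants satisfying (1).

**Theorem 2.B.** *Let $n\ge1$ and $G\in\mathcal{RH}_\infty$. Let $\mathbf M$ be an admissible family of multipliers $\Pi(\omega)\otimes I$ with $\Pi(\omega)$ real symmetric. Then $G$ is uniformly robustly stable against $\mathcal H_{\rm LTI}(\mathbf M)$ if and only if (C$_\omega$) holds.*

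*Proof.* Sufficiency is Lemma 3. For necessity, fix $\omega$ and consider the vectors $(z^*M(\omega)z)_{M\in\mathbf M}$ with $z=(-G(j\omega)h,h)$ and $|h|=1$. They form an affine image of the joint numerical range of $G^*G$ and $G+G^*$. This set is convex by the Toeplitz–Hausdorff theorem.

Suppose that (C$_\omega$) fails, and fix $\theta\in(0,1)$. By separation and item 2 of Definition 1, there are $\omega_0>0$ and a unit vector $h$ such that $v=-G(j\omega_0)h\neq0$ and $z=(v,h)$ satisfies
$$z^*M(\omega_0)z\ge-\tfrac14(1-\theta)\delta|v|^2\quad\text{for all }M\in\mathbf M.$$
The matrix $A$ of Lemma 4b) has $A+A^*$ and $A^*A$ scalar. Hence
$$\begin{bmatrix}I\\A\end{bmatrix}^*M(\omega_0)\begin{bmatrix}I\\A\end{bmatrix}=\frac{z^*M(\omega_0)z}{|v|^2}\,I .$$

Choose $\tilde A\in\mathcal{RH}_\infty$ with $\tilde A(j\omega_0)=A$. With $f_k$ from Lemma 2a), put
$$H_k=cI+\theta f_k(\tilde A-cI).$$
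To check the constraints, first replace $f_k$ by $t_k$. On a fixed neighbourhood of $\omega_0$, they then hold with margin $(1-\theta)\delta/2$, by concavity. Outside it, they hold with margin $\delta-o(1)$. Therefore $H_k\in\mathcal H_{\rm LTI}(\mathbf M)$ for large $k$.

Finally, $(I+H_kG)(j\omega_0)h=(1-\theta)(h-cv)$. Letting $\theta\to1$ excludes a uniform bound. ∎

### B. Consequences of Exactness

The next lemma linearizes an uncertainty by averaging its derivatives. This is a standard device for Lipschitz maps [19].

**Lemma 5.** *Let $\mathbf M$ be admissible, and let $(v,h)$ be an increment of $H\in\mathcal H(\mathbf M)$. There is a linear operator $L$ on $\mathcal L_2$, not necessarily causal, with $\|L\|\le\|H\|_\Delta$ and $Lv=h$, whose graph satisfies all constraints in $\mathbf M$.*

*Proof.* Write $v=v_1-v_2$ and $h=Hv_1-Hv_2$. Let $W\ni v$ be a finite-dimensional subspace of $\mathcal L_2$, and let $\rho$ be a smooth probability density on $W$ supported near $0$. The map
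$$H_\rho(x)=\int_WH(v_2+x+\xi)\rho(\xi)\,d\xi,\qquad x\in W,$$
is smooth. Since $\sigma_M(a,b)$ is concave in $b$, the increments of $H_\rho$ satisfy the constraints. So do its derivatives, and so does their average $L_{W,\rho}=\int_0^1DH_\rho(sv)\,ds$. Moreover, $L_{W,\rho}v=H_\rho(v)-H_\rho(0)$ tends to $h$ as the support of $\rho$ shrinks.

Extend $L_{W,\rho}$ by zero on $W^\perp$. Let $L$ be a cluster point in the weak operator topology, as $W$ increases and the support shrinks. The continuous concave function $\sigma_M(a,\cdot)$ is weakly upper semicontinuous, so the constraints pass to $L$. ∎

For the next two lemmas, fix the following data:

- a strict $M\in\mathcal V$ and multipliers $Y_1,\dots,Y_m\in\mathcal V$;
- distinct frequencies $\omega_1,\dots,\omega_r>0$;
- nonzero vectors $z_1,\dots,z_r\in\mathbb C^{2n}$ such that
$$z_i^*M(\omega_i)z_i=0\ \text{ for each }i,\qquad\sum_iz_i^*Y_l(\omega_i)z_i=0\ \text{ for each }l.\tag{8}$$

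Let $\mathbf M=\{M\pm\epsilon Y_l\}$, with $\epsilon>0$ so small that all members are strict. We assume either that $\mathcal V$ is exact, or that $\mathcal V$ is LTI-exact and $r=1$.

A bounded sequence of signals is *localized* if its spectral energy outside every neighbourhood of $\{\pm\omega_1,\dots,\pm\omega_r\}$ tends to zero.

**Lemma 6.** *There are uniformly bounded linear operators $L_k$ on $\mathcal L_2$ whose graphs satisfy the constraints in $\mathbf M$, a localized sequence $z^k\in\operatorname{graph}L_k$, and weights $p_i\ge0$, not all zero, such that*
$$\langle z^k,Yz^k\rangle\to\sum_ip_i\operatorname{Re}\big(z_i^*Y(\omega_i)z_i\big)\quad\text{for every symbol }Y.\tag{9}$$
*In the LTI-exact case, $L_k\in\mathcal{RH}_\infty$.*

*Proof.* The matrix $M(\omega_i)$ is congruent to $J$. In coordinates where it equals $J$, we have $z_i=(a,b)$ with $|a|=|b|\ne0$. The $n$-dimensional subspace $\{(ab^*x/|b|^2,x)\}$ is nonpositive, and the form vanishes on it only along $z_i$.

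Return to the original coordinates and write $z_i=(v_i,h_i)$. Since $M_{11}\succ0$, this subspace has the form $\{(R_ih,h)\}$. Thus $R_ih_i=v_i$, and
$$q_i:=\begin{bmatrix}R_i\\I\end{bmatrix}^*M(\omega_i)\begin{bmatrix}R_i\\I\end{bmatrix}\preceq0,\qquad\ker q_i=\mathbb Ch_i .$$

Choose $R\in\mathcal{RH}_\infty$ with $R(j\omega_i)=R_i$. Put $G_k=-f_kR$, with $f_k$ from Lemma 2a). The plant $G_k$ fails (C). Indeed, a successful combination would be negative on $z_i$ at each $\omega_i$, contrary to (8). If $r=1$, it also fails (C$_\omega$).

By exactness and Lemma 1, some $H_k$ in the relevant class has an increment
$$z^k=(f_kRh^k,\;h^k+w^k),\qquad\|h^k\|=1,\quad\|w^k\|\le1/k .$$
Let $L_k$ be given by Lemma 5, or let $L_k=H_k$ in the LTI case.

It remains to locate the energy of $z^k$. Put
$$q(\omega,t)=\begin{bmatrix}tR(j\omega)\\I\end{bmatrix}^*M(\omega)\begin{bmatrix}tR(j\omega)\\I\end{bmatrix}.$$
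By convexity in $t$, we have $q(\omega,t)\preceq t\,q(\omega,1)-(1-t)\delta I$ on $[0,1]$. Since $\sigma_M(z^k)\ge0$,
$$\int_0^\infty(\hat h^k)^*q(\omega,t_k(\omega))\,\hat h^k\,d\omega\ge-o(1).$$

Choose intervals $I_{ik}$ shrinking to $\omega_i$ so slowly that the supremum of $t_k$ outside them tends to zero. Outside these intervals, $q\preceq-\delta I+o(1)$. On $I_{ik}$,
$$q\preceq t_kq_i-(1-t_k)\delta I+o(1).$$
All main terms are nonpositive, so each of their contributions tends to zero. Hence the energy of $\hat h^k$ outside the intervals vanishes, and $\int(1-t_k)|\hat h^k|^2\to0$. Consequently $\int_{I_{ik}}(\hat h^k)^*q_i\hat h^k\to0$ as well.

It follows that $\hat z^k=\sum_i\varphi_{ik}z_i+o(1)$ in $L_2(0,\infty)$, with scalar functions $\varphi_{ik}$ supported in $I_{ik}$. Along a subsequence, $\pi^{-1}\int|\varphi_{ik}|^2\to p_i$, where $\sum_ip_i|h_i|^2=1$. This gives (9). ∎

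Let $\mathcal N$ be the set of localized sequences $\xi=(\xi^k)$ with
$$\operatorname{dist}(\xi^k,\operatorname{graph}L_k)\to0,\qquad\sigma_M(\xi^k)\to0 .$$
By (8) and (9), $(z^k)\in\mathcal N$.

**Lemma 7.** *Let $\xi\in\mathcal N$ and $1\le l\le m$.*

*a) For every bounded sequence $g^k\in\operatorname{graph}L_k$, both $\langle M\xi^k,g^k\rangle$ and $\langle Y_l\xi^k,g^k\rangle$ tend to zero.*

*b) The sequence $\tilde\xi^k=M^{-1}Y_l\xi^k$ satisfies $\limsup\sigma_M(\tilde\xi^k)\le0$. If $\sigma_M(\tilde\xi^k)\to0$, then $\tilde\xi\in\mathcal N$.*

*Proof.* We may assume that $\xi^k\in\operatorname{graph}L_k$.

a) The two forms $\sigma_{M\pm\epsilon Y_l}$ are nonnegative on the graph, and their sum at $\xi^k$ tends to zero. Apply the Cauchy–Schwarz inequality to each, then add and subtract.

b) The Hermitian part of $JM$ is at least $\delta I$, so $M^{-1}$ is a symbol. Choose $Y'\in\mathcal{RH}_\infty$ that agrees with $M^{-1}Y_l$ at every $\omega_i$. By localization, $\tilde\xi^k=Y'\xi^k+o(1)$. By causality, $Y'\xi^k$ is supported in $[0,\infty)$. We can therefore write
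$$\tilde\xi^k=g^k+(0,y^k)+o(1),$$
with $g^k\in\operatorname{graph}L_k$ bounded. By a),
$$-\delta\|y^k\|^2\ge\sigma_M(0,y^k)=\sigma_M(\tilde\xi^k)-2\langle Y_l\xi^k,g^k\rangle+\sigma_M(g^k)+o(1)\ge\sigma_M(\tilde\xi^k)+o(1).$$
Both assertions follow. ∎

Applying Lemma 7 to $(z^k)$ and using (9), we obtain, for every $l$,
$$\sum_ip_i\,z_i^*Y_l(\omega_i)z_i=0,\qquad\sum_ip_i\,z_i^*(Y_lM^{-1}Y_l)(\omega_i)z_i\le0.\tag{10}$$

### C. Proof of the Classification

*Proof of Theorems 1.A and 1.B.* The "if" parts follow from Theorems 2.A and 2.B. We prove the "only if" parts.

*Step 1: Structure at one frequency.* This step applies to both theorems. Fix $\omega>0$ and unit vectors $u,y\in\mathbb C^n$. Put $z=(u,y)$ and $s=\operatorname{Re}u^*y$. By (10), with $M=J$ and $r=m=1$, the quadratic form
$$Y\mapsto z^*Y(\omega)JY(\omega)z\tag{11}$$
is nonpositive on the hyperplane $\mathcal V_z=\{Y\in\mathcal V\mid z^*Y(\omega)z=0\}$.

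The multiplier $Y_0=X_0-sI$ lies in $\mathcal V_z$, and $Y_0z=(y-su,\,u-sy)$. So (11) vanishes at $Y_0$. A zero of a semidefinite form lies in its kernel. Hence
$$\operatorname{Re}\,(Y(\omega)z)^*JY_0z=0\quad\text{for all }Y\in\mathcal V_z.$$
This identity also holds for $Y=I$, and therefore on all of $\mathcal V$. For $X\in\mathcal V$ with $X(\omega)=\begin{bmatrix}A&C\\C^*&D\end{bmatrix}$, it reads
$$\operatorname{Re}u^*(A-D)y-s\,(u^*Au-y^*Dy)+\operatorname{Re}(y^*Cy-u^*Cu)=0 .$$

The last term is even in $y$ and the others are odd, so the two parts vanish separately.

The even part gives $C=bI+B$, with $b$ real and $B^*=-B$. The odd part with $s=0$ gives $(A-D)u\in\mathbb Ru$ for every $u$, so $A-D$ is scalar. The odd part then reduces to $s(u^*Du-y^*Dy)=0$. Hence $D$ and $A$ are scalar.

After subtracting an element of $\mathcal V_0$, we have $X(\omega)=\begin{bmatrix}0&B\\-B&0\end{bmatrix}$. If $u,y$ are orthonormal eigenvectors of $B$, then $X\in\mathcal V_z$, and (11) gives $|By|\le|Bu|$. By symmetry, all eigenvalues of $B$ have the same modulus. Thus every $X\in\mathcal V$ has the form
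$$X(\omega)=\begin{bmatrix}aI&bI+B\\bI-B&a'I\end{bmatrix},\qquad B^*=-B,\quad B^2=-\beta^2I,\tag{12}$$
where $a,a',b,\beta$ are real. So far, these numbers may depend on $\omega$.

*Step 2: Comparison of two frequencies.* Suppose that $\mathcal V$ is exact. The expression
$$Q_\omega(X)=b^2+\beta^2-aa'$$
is a quadratic form on $\mathcal V$, because $\beta^2=\operatorname{tr}(B^*B)/n$. Denote its bilinear form by $Q_\omega(X,M)$.

Let $X^\sharp$ arise from (12) by exchanging $a$ and $a'$ and negating the off-diagonal blocks. Then $XX^\sharp=X^\sharp X=-Q_\omega(X)I$. Polarization gives $XM^\sharp+MX^\sharp=-2Q_\omega(X,M)I$. For strict $M$, we therefore have at $\omega$
$$XM^{-1}X=\frac{2Q_\omega(X,M)\,X-Q_\omega(X)\,M}{Q_\omega(M)}.\tag{13}$$

Fix $\omega_1\ne\omega_2$ and a finite-dimensional space $\mathcal V'$ with $\mathcal V_0\subseteq\mathcal V'\subseteq\mathcal V$. Let $M,X\in\mathcal V'$ be close to $J$ and $X_0$, respectively. Then $M$ is strict. Moreover, $X(\omega_i)$ takes both signs on the null cone of $M(\omega_i)$, as vectors $(u,\pm tu)$ with $t$ near $1$ show.

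For either sign, we can thus choose null vectors $z_1,z_2$ with
$$z_1^*X(\omega_1)z_1=-z_2^*X(\omega_2)z_2=\pm1 .$$
Apply (10) with $m=1$ and $Y_1=X$. Its first part gives $p_1=p_2>0$. Its second part, used for both signs together with (13), gives
$$\frac{Q_{\omega_1}(X,M)}{Q_{\omega_1}(M)}=\frac{Q_{\omega_2}(X,M)}{Q_{\omega_2}(M)} .$$

By linearity, this holds for all $X\in\mathcal V'$. It says that $\log(Q_{\omega_1}/Q_{\omega_2})$ has zero derivative near $J$. Both forms equal $1$ at $J$, so they coincide on $\mathcal V'$. Hence $Q_\omega$ does not depend on $\omega$.

Pairing $X$ with the elements of $\mathcal V_0$ now shows that $a,a',b$ in (12) are constant. Then $\beta^2$ is constant as well. Therefore
$$\mathcal V=\mathcal V_0\oplus\left\{\begin{bmatrix}0&B\\-B&0\end{bmatrix}\;\middle|\;B\in\mathcal K\right\},$$
where $\mathcal K$ is a real linear space of skew-Hermitian symbols. On it, $B^2=-Q(B)I$ for a positive definite form $Q$. By polarization, orthonormal elements of $\mathcal K$ are anticommuting complex structures.

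*Step 3: At most two complex structures.* Suppose that $E_1,E_2,E_3\in\mathcal K$ are orthonormal. Then $\Omega=E_1E_2E_3$ is a continuous Hermitian involution, so its eigenvalue multiplicities are constant. Changing the sign of $E_3$ if necessary, choose $\omega_1\ne\omega_2$ and unit vectors $u_i$ with $\Omega(\omega_i)u_i=u_i$.

The vectors $z_1=(u_1,u_1)$ and $z_2=(u_2,-u_2)$ satisfy (8) for $M=J$ and the four multipliers $X_0,\dots,X_3$. Since $\sigma_J(\Gamma_l\xi)=-\sigma_J(\xi)$, Lemma 7b) shows that every $\Gamma_l$ maps $\mathcal N$ into itself. Lemma 7a) then gives
$$\langle Jz^k,\Gamma_0\Gamma_1\Gamma_2\Gamma_3z^k\rangle\to0 .$$
However, $J\Gamma_0\Gamma_1\Gamma_2\Gamma_3=\operatorname{diag}(\Omega,\Omega)$. By (9), the limit is $2(p_1+p_2)>0$. This contradiction shows that $\dim\mathcal K\le2$, which proves Theorem 1.A.

*Step 4: The LTI case.* Suppose that $\mathcal V$ is LTI-exact and that $B\ne0$ in (12) for some $X$ and $\omega_1$. After subtracting an element of $\mathcal V_0$ and scaling,
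$$X(\omega_1)=\begin{bmatrix}0&E\\-E&0\end{bmatrix},$$
where $jE$ is a Hermitian involution. Since $n\ge3$, one eigenspace of $jE$ has dimension at least two. Changing the sign of $X$ if necessary, choose orthonormal $u,y$ fixed by $jE$.

The vector $z_1=(u,y)$ satisfies (8) for $r=1$, $M=J$ and the multipliers $X_0,X$. We have $XJX=-J$ at $\omega_1$. By localization and Lemma 7b), $\mathcal N$ is invariant under $\Gamma_0$ and $JX$.

The set $\mathcal N$ is also invariant under the scalar all-pass function $\phi(s)=(s-\omega_1)/(s+\omega_1)$. Indeed, $\phi$ preserves $\sigma_J$ and commutes with $L_k\in\mathcal{RH}_\infty$. By Lemma 7a),
$$\langle Jz^k,\phi\,\Gamma_0JXz^k\rangle\to0 .$$
But $\phi(j\omega_1)=j$, so $J\phi\,\Gamma_0JX$ equals $\operatorname{diag}(jE,jE)$ at $\omega_1$. By (9), the limit is $2p_1>0$. This contradiction proves Theorem 1.B. ∎

**Corollary 1.** *Let $n$ be odd, and let $X\notin\mathcal V_0$ be a bounded real-rational multiplier. Then $\mathcal V_0+\mathbb RX$ contains a pair $\mathbf M$ of strict multipliers for which some $G\in\mathcal{RH}_\infty$ is uniformly robustly stable against $\mathcal H(\mathbf M)$ but fails (C).*

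*Proof.* Steps 1 and 2 use exactness only for pairs of strict multipliers. If the assertion were false, they would yield a real-rational complex structure $E$. Then $E(0)$ would be a real matrix of odd size with $E(0)^2=-I$, which is impossible. ∎

**Remark 2.** For $n=1$, the only complex structures are $\pm j$. So there are exactly two exact spaces containing $\mathcal V_0$: those of the SRG and of the Davis–Wielandt shell. Steps 3 and 4 also explain why the two theorems have different answers. Time invariance of a linear uncertainty makes multiplication by $j$ an additional symmetry of its graph, and the obstruction then needs only one complex structure.

## V. Frequency-Wise SRG Realizability

Let $\mathcal S\subseteq\mathbb C$ be symmetric about the real axis. Following [1, Definition 6], call $\mathcal S$ *$\mathrm{SRG}_\omega$-realizable* if the following holds. For each pair $v,h\in\mathbb C^n$ with SRG point in $\mathcal S$, there are $H\in\mathcal{RH}_\infty$ and $\omega_0$ such that $H(j\omega_0)v=h$ and $\operatorname{SRG}(H(j\omega))\subseteq\mathcal S$ for all $\omega$.

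It is conjectured in [1, Section V-C] that sufficiently smooth regions bounded by rational frequency responses have this property. The next result needs neither rationality of the boundary nor convexity.

**Theorem 3.** *Let $\mathcal O\subseteq\mathbb C$ be open, connected and symmetric about the real axis. Let $v,h\in\mathbb C^n$, $v\ne0$, have SRG point $\zeta$ in the closure of an open disk contained in $\mathcal O$. Then, for every $\omega_0>0$, there is $H\in\mathcal{RH}_\infty$ with*
$$H(j\omega_0)v=h,\qquad\operatorname{SRG}(H(j\omega))\subseteq\mathcal O\cup\{\zeta,\bar\zeta\}\quad\text{for all }\omega\in[-\infty,\infty].$$
*In particular, $\mathcal O$ is $\mathrm{SRG}_\omega$-realizable. If $\mathcal O$ has $C^2$ boundary, so is its closure.*

*Proof.* If $\zeta$ is real, take $H=\zeta I$. Otherwise, take $P_1,P_2$ from Lemma 4b). Choose $\kappa\in\mathbb C\setminus\{0\}$ such that the open disk $D$ with centre $\zeta+2\kappa$ and radius $2|\kappa|$ lies in $\mathcal O$ and in the upper half-plane.

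We use two elementary facts.

(i) Perturbing a matrix by $\Delta$ moves its SRG points by at most $\|\Delta\|$. Indeed, for a unit vector $a$, the SRG point of $(a,b)$ is $x+j|b-xa|$ with $x=\operatorname{Re}a^*b$. This is $1$-Lipschitz in $b$.

(ii) If $g_1,g_2$ lie in a closed disk in the upper half-plane, then so do all SRG points of $g_1P_1+\bar g_2P_2$. Indeed, their coordinates $(x,\nu)$ are convex combinations of those of $g_1$ and $g_2$. A disk with centre $c_1+jc_2$, $c_2>0$, is a sublevel set of the convex function $\nu-2c_1x-2c_2\sqrt{\nu-x^2}$.

Being connected and symmetric, $\mathcal O$ meets the real axis. Choose a smooth path $\gamma$ on $[0,1]$ that is a real constant near $0$, lies in $\mathcal O$ for $t<1$, and equals $\zeta+\kappa(1-t)$ near $1$. Its distance from $\mathbb C\setminus\mathcal O$ is at least a positive multiple of $1-t$. Define
$$F(t)=\gamma(t)P_1+\overline{\gamma(t)}P_2,\qquad F(-t)=\overline{F(t)},\qquad0\le t\le1 .$$
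Then $F$ is smooth on $[-1,1]$, and $\operatorname{SRG}(F(\pm t))=\{\gamma(t),\overline{\gamma(t)}\}$.

Approximate $F$ in $C^2[-1,1]$ by a matrix polynomial $\Psi$. A small Hermite correction and symmetrization ensure that $\Psi$ agrees with $F$ to second order at $\pm1$, and that $\Psi(-\bar t)=\overline{\Psi(t)}$. The error is at most an arbitrarily small multiple of $1-|t|$. By (i), we may therefore assume that
$$\operatorname{SRG}(\Psi(t))\subset\mathcal O\qquad(-1<t<1).\tag{14}$$

For small complex $\lambda$,
$$\Psi(1-\lambda)=(\zeta+\kappa\lambda)P_1+\overline{(\zeta+\kappa\bar\lambda)}\,P_2+O(|\lambda|^3).$$
If $|1-\lambda|\le1$, then $|2-\lambda|\le2-|\lambda|^2/4$. So $\zeta+\kappa\lambda$ and $\zeta+\kappa\bar\lambda$ lie in the closed disk concentric with $D$ whose radius is smaller by $|\kappa||\lambda|^2/4$. This margin dominates the cubic remainder. By (i) and (ii), $\operatorname{SRG}(\Psi(1-\lambda))\subset\mathcal O$ for all sufficiently small such $\lambda\ne0$. The same holds near $-1$, by symmetry.

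On the rest of the interval we use (14), (i) and compactness. We obtain $\eta>0$ such that
$$\operatorname{SRG}(\Psi(t))\subseteq\mathcal O\cup\{\zeta,\bar\zeta\}\quad\text{whenever }|t|\le1\text{ and }|\operatorname{Im}t|\le\eta .$$

Choose $b_k$ in (2) with $|\operatorname{Im}b_k|\le\eta$ on the closed unit disk, and put
$$H(s)=\Psi\!\left(b_k\!\left(-j\,\frac{s-\omega_0}{s+\omega_0}\right)\right).$$
This function is rational, proper and stable. For real $s$, the argument of $\Psi$ is imaginary, because $b_k$ is odd with real coefficients. Hence $H(s)$ is real, and $H\in\mathcal{RH}_\infty$. Its frequency-wise SRG lies in the required set, and $H(j\omega_0)=\Psi(1)=\zeta P_1+\bar\zeta P_2$ maps $v$ to $h$.

The last assertions follow because every point of $\mathcal O$, and every point of a $C^2$ boundary, lies in the closure of an interior disk. ∎

The inflated regions in hypothesis 3) of [1, Theorem 9] are open, convex and symmetric. That hypothesis is therefore always satisfied. For closed regions, some boundary condition is needed.

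**Example 2.** Let $n=1$. Let $\mathcal S$ be the intersection of two closed disks with real centres whose boundaries cross at a nonreal point $\zeta$. Suppose that $H\in\mathcal{RH}_\infty$ has its Nyquist diagram in $\mathcal S$ and that $H(j\omega_0)=\zeta$. Then $H$ is not constant. By the maximum principle, it maps the closed right half-plane into $\mathcal S$. Near $j\omega_0$, the values $H(s)-\zeta$ therefore cover directions of total angle at least $\pi$, whereas the corner has a smaller angle. Hence $\mathcal S$ is not $\mathrm{SRG}_\omega$-realizable. When both disks contain the origin, the uniform converse holds nevertheless, by Theorem 2.B.

## VI. Conclusions

We classified the linear multiplier spaces containing the SRG multipliers on which the conjunctive IQC test is necessary for all admissible families. For nonlinear uncertainty, they are obtained by adjoining zero, one or two anticommuting complex structures. For LTI uncertainty with at least three channels, only frequency-wise SRG multipliers qualify. In every other such space, some uniformly robustly stable plant fails the test, although individual families may still admit a converse. We also showed that connected symmetric regions with $C^2$ boundary are frequency-wise realizable. The classification does not cover spaces that omit some SRG multipliers, or LTI uncertainty with fewer than three channels.
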